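# The Baseline Does Not Cancel: Convergence of Replay-Based Policy Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Dual Averaging Actor Critic (RDA2C) reads its policy from an average of replayed advantage labels. In ideal dual averaging, the value baseline inside these labels cancels in the softmax. A replay buffer averages each action over the rounds in which that action was taken, so the baseline survives. We show that it decides convergence. With tabular scores, no eviction, unbiased advantage labels and logarithmic cooling, the values converge almost surely to the optimum on every finite discounted MDP, provided every state is visited infinitely often. With RDA2C's own temperature schedule and a small entropy floor $\lambda$, the limiting value gap is exponentially small in $1/\lambda$, even under a small persistent critic bias. Without the baseline, the same algorithm can cycle forever at every small $\lambda$. Finally, a clipped readout extends exact convergence to arbitrary off-policy sampling, without importance weights.

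## 1 Introduction

Policy dual averaging chooses the next policy from accumulated feedback. Peng, Gordon and Brantley (2026) implement it by regressing a score on replayed advantage labels and taking a softmax. The ideal score weights round $k$ by the state occupancy $d^{\pi_k}(s)$. Replacing advantages by action values then shifts all scores at a state by the same amount and leaves the policy unchanged.

The regression target is different. Only the actions actually taken are labeled, so round $k$ receives the state-action weight $\mu_k(s,a)=d^{\pi_k}(s)\pi_k(a\mid s)$. The target is

$$
\frac{\sum_k\mu_k(s,a)\,Q^{\pi_k}(s,a)}{\sum_k\mu_k(s,a)}
-\frac{\sum_k\mu_k(s,a)\,V^{\pi_k}(s)}{\sum_k\mu_k(s,a)} .
$$

The second term depends on the action, because each action is compared with the policies that used to play it. *Does this stale baseline help or hurt?*

The analysis of Peng et al. treats the action weighting as an error. It uses a window of length $t^\zeta$ with $\zeta<1$ and assumes that policies move by $O(1/t)$, so that all retained policies are nearly equal. The bound degenerates at $\zeta=1$, the full-history case. We study that case with no assumption on the policy path.

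- **Convergence with the baseline.** Full-history advantage replay converges under every pattern of state visits that reaches each state infinitely often (Theorem 4.1 and Corollary 4.2).
- **Cycling without it.** With return labels, the same update can forever prefer actions that are inferior under every policy (Theorem 4.3).
- **Convergence under arbitrary sampling.** With clipped logits, plain sample averages of advantages suffice whenever every state-action pair is labeled infinitely often (Theorem 4.4).

## 2 Preliminaries

We consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with $\gamma\in[0,1)$ and $|\mathcal A|\ge2$. We write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the unregularized value, action-value and advantage functions. Stars denote their optimal versions, and $V_t=V^{\pi_t}$, $A_t=A^{\pi_t}$. Inner products are over actions at a fixed state, so $\langle\pi,A^\pi\rangle=0$. Unmarked norms are supremum norms.

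The constant $G$ bounds all advantages and labels in absolute value. We assume that some action is suboptimal, and let $\Delta$ be the smallest positive value of $-A^\star(s,a)$.

## 3 Full-History Advantage Replay

### 3.1 The replay score

Let $\mathcal F_t$ be the history before round $t$. In that round, the pair $(s,a)$ receives $n_t(s,a)\in[0,B]$ labels with sum $g_t(s,a)$, where $B$ is a constant and $|g_t|\le Gn_t$. Tabular least squares on the whole buffer gives

$$
N_t(s,a)=\sum_{k<t}n_k(s,a),\qquad
Z_t(s,a)=\frac{\sum_{k<t}g_k(s,a)}{N_t(s,a)},
$$

with $Z_t(s,a)=0$ before the first label. Put $N_t(s)=\sum_aN_t(s,a)$. The policy is

$$
\pi_t(\cdot\mid s)=\operatorname{softmax}\big(Z_t(s,\cdot)/\alpha_t(s)\big). \tag{1}
$$

We consider two temperature schedules.

- **(T1)** $\alpha_t(s)=\lambda+\beta/t$, with $\lambda>0$ and $\beta\ge0$. This is the RDA2C schedule, up to a harmless index shift.
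- **(T2)** $\alpha_t(s)=c/\ln(2+N_t(s))$, with $c\ge4G$. This is logarithmic cooling as in Singh et al. (2000). For (T2) we set $\lambda=0$ in all bounds.

**Assumption 3.1 (Labels).** With $\xi_t(s,a)=\mathbb E[n_t(s,a)\mid\mathcal F_t]$, we have $\mathbb E[g_t\mid\mathcal F_t]=\xi_t\widetilde A_t$. Here $\widetilde A_t$ is $\mathcal F_t$-measurable, $\|\widetilde A_t\|\le G$, and $\|\widetilde A_t-A_t\|\le\epsilon$.

**Assumption 3.2 (On-policy actions).** We have $\xi_t(s,a)=\nu_t(s)\pi_t(a\mid s)$ for some $\nu_t$. Almost surely, $N_t(s)\to\infty$ for every $s$.

States may be selected adversarially, and labels within a round may be dependent. Counts may be fractional, which covers the population target $n_t=\mu_t$, $g_t=\mu_tA_t$.

No critic is needed to obtain $\epsilon=0$. One can subtract from a rollout started at $(s,a)$ an independent rollout started at $s$. Each rollout can be scored by $r(s_\tau,a_\tau)/(1-\gamma)$ at an independent time $\tau$ with $\Pr(\tau=i)=(1-\gamma)\gamma^i$. This score is bounded and unbiased.

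### 3.2 A conservation law

For the population target, the identity $\langle\pi_k,A_k\rangle=0$ gives

$$
\sum_aN_t(s,a)Z_t(s,a)=0. \tag{2}
$$

An action can accumulate score only at the expense of actions played alongside it. We use this to pin the largest score at each state near zero, even though the counts can differ by exponential factors. A replayed score can then move against the sign of a large current advantage only while its action is almost never played. Return labels have no such fixed reference level.

### 3.3 Connections to key prior results

**Connection to Monte Carlo control.** With return labels, (1) is a softmax version of sample-average Monte Carlo control. For the greedy version, Oliviers and Vinnicombe (2026b) show that sample averaging can fail. They restore convergence on general MDPs by dividing step sizes by the known action-sampling probabilities, assuming that start probabilities are bounded below. Theorem 4.4 needs neither knowledge of these probabilities nor a lower bound on them. Its price is a centered label and a different readout.

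**Connection to baselines in policy gradients.** Chung et al. (2021) and Mei et al. (2022) show that a baseline can determine whether stochastic natural policy gradient converges. There the baseline acts through the randomness of the update. Here it changes the population recursion itself.

Appendix B discusses further work.

## 4 Theoretical Analysis

Set $K=|\mathcal S||\mathcal A|$, and define

$$
\Gamma=\left(\frac{36|\mathcal S|K}{1-\gamma}\right)^{K+1},\qquad
\ell=\epsilon+4|\mathcal A|^2\sqrt{G\lambda\ln|\mathcal A|}.
$$

**Theorem 4.1 (Advantage replay).** Under Assumptions 3.1 and 3.2, with either schedule, almost surely

$$
\limsup_{t\to\infty}\|V^\star-V_t\|\le\frac{40\,\Gamma\ell}{1-\gamma}.
$$

If $\ell\le(1-\gamma)\Delta/(164\,\Gamma)$, then almost surely $V_t\to V^\star$ under (T2), and under (T1)

$$
\limsup_{t\to\infty}\|V^\star-V_t\|\le\frac{G|\mathcal A|}{1-\gamma}\,e^{-\Delta/(2\lambda)}.
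$$

These are last-iterate statements. Below the threshold, the critic bias $\epsilon$ no longer appears in the bound.

**Corollary 4.2 (Unbiased labels).** Suppose in addition that $\epsilon=0$.

1. Under (T2), $V_t\to V^\star$ and $Z_t\to A^\star$ almost surely on every finite discounted MDP.
2. Under (T1), for all sufficiently small $\lambda$, $\pi_t$ converges almost surely to a nonrandom solution of $\pi=\operatorname{softmax}(A^\pi/\lambda)$.

The next result shows that the baseline cannot be dropped.

**Theorem 4.3 (Return replay can cycle).** There are a two-action MDP with 41 states, $|r|\le1$ and $\gamma=0.9$, and a constant $\lambda_0>0$, with the following property. Run (1) with (T1), any $\lambda\in(0,\lambda_0]$ and any $\beta\ge0$. In each round, let one state be visited, one action be drawn from $\pi_t$, and one bounded unbiased estimate of $Q^{\pi_t}$ be stored.

For every $\eta>0$ there is an adapted choice of states satisfying Assumption 3.2 such that, with probability at least $1-\eta$,

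$$
\|V^\star-V_t\|\ge1.85\qquad\text{for all sufficiently large }t.
$$

On-policy sampling enters the proof of Theorem 4.1 chiefly by fixing the level of the scores. We can instead impose a level through the readout. Let $L_t(s,a)=\big(\ln(e+N_t(s,a))\big)^{1/3}$, and define

$$
\pi_t(a\mid s)\propto\exp\Big(\operatorname{clip}\big(L_t(s,a)^2Z_t(s,a),\,-L_t(s,a),\,0\big)\Big). \tag{3}
$$

**Theorem 4.4 (Arbitrary sampling).** Use the readout (3). Suppose that Assumption 3.1 holds with $\epsilon=0$, and that $N_t(s,a)\to\infty$ almost surely for every pair. Then $V_t\to V^\star$ and $Z_t\to A^\star$ almost surely.

## 5 Conclusion and Future Work

The action weighting in RDA2C prevents the baseline from cancelling, and the surviving baseline makes full-history replay converge. Two questions remain open. Can $\Gamma$ be made polynomial? Can return replay also fail when states are sampled from a fixed distribution?

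## Appendix A: Proofs

The proof of Theorem 4.1 has three layers.

1. *Score level.* The largest score at each state is eventually near zero.
2. *Local improvement.* While no advantage at a state is near zero, the policy there improves up to a small error.
3. *Global settling.* The small losses possible at the remaining states cannot accumulate.

Constants in $O(\cdot)$ may depend on the sample path.

### A.1 Value identities and sampling noise

We use the performance difference identity and the definition of the advantage:

$$
V^{\pi'}-V^\pi=(I-\gamma P_{\pi'})^{-1}\langle\pi',A^\pi\rangle, \tag{4}
$$

$$
A^\pi(s,a)-A^{\pi'}(s,a)=(V^{\pi'}-V^\pi)(s)-\gamma\,\mathbb E_{s'\sim P(\cdot\mid s,a)}(V^{\pi'}-V^\pi)(s'). \tag{5}
$$

Equation (5) gives $\|A^\pi-A^{\pi'}\|\le2\|V^\pi-V^{\pi'}\|$. Since $V^\star\ge V^\pi$, it also gives $\|A^\pi-A^\star\|\le\|V^\star-V^\pi\|$. Equation (4), with an optimal policy in either position, gives

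$$
(1-\gamma)\|V^\star-V^\pi\|\le\min\Big\{\max_{s,a}A^\pi(s,a),\ \max_s\langle\pi,|A^\star|\rangle\Big\}. \tag{6}
$$

**Lemma A.1 (Martingale bound).** Let $X_k$ be $\mathcal F_{k+1}$-measurable and let $q_k\ge0$ be $\mathcal F_k$-measurable. Suppose $\mathbb E[X_k^2\mid\mathcal F_k]\le Cq_k$ for a constant $C$. With $U_t=\sum_{k<t}q_k$, almost surely

$$
\sum_{k<t}\big(X_k-\mathbb E[X_k\mid\mathcal F_k]\big)=O\big((1+U_t)^{2/3}\big).
$$

*Proof.* We have $\sum_kq_k(1+U_{k+1})^{-4/3}\le3$. Dividing the $k$th centered term by $(1+U_{k+1})^{2/3}$ therefore gives an $L^2$-bounded martingale, which is almost surely bounded. Summation by parts gives the claim. ∎

Define the noiseless score with the realized weights,

$$
Y_t(s,a)=\frac{\sum_{k<t}n_k(s,a)\widetilde A_k(s,a)}{N_t(s,a)}.
$$

For $u\le t$, $Y_t(s,a)$ is a convex combination of $Y_u(s,a)$ and the values $\widetilde A_k(s,a)$ with $u\le k<t$.

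**Lemma A.2 (Noise is negligible).** Under Assumption 3.1, almost surely $Z_t(s,a)-Y_t(s,a)=O(N_t(s,a)^{-1/3})$ whenever $N_t(s,a)\to\infty$. In the setting of Theorem 4.1, almost surely every count diverges, $Z_t(s,a)-Y_t(s,a)=o(\alpha_t(s))$, and $V_{t+1}-V_t\to0$.

*Proof.* Apply Lemma A.1 with $q_k=\xi_k(s,a)$. Taking $X_k=n_k(s,a)$ shows that $N_t(s,a)$ and $\sum_{k<t}\xi_k(s,a)$ diverge together, with ratio tending to one. Taking $X_k=g_k-n_k\widetilde A_k$ then gives the first claim. In the same way, $N_t(s)\sim\sum_{k<t}\nu_k(s)$.

Under (T1), all action probabilities are at least $e^{-2G/\lambda}/|\mathcal A|$. Under (T2), those at $s$ up to time $t$ are at least $(2+N_t(s))^{-1/2}/|\mathcal A|$. In both cases $N_t(s,a)$ is eventually at least a positive multiple of $N_t(s)^{1/2}$. Hence $N_t(s,a)^{-1/3}=o(\alpha_t(s))$.

Finally, $|Z_{t+1}-Z_t|\le2GB/N_t$ at each pair, and $1/\alpha_{t+1}-1/\alpha_t\to0$. Consecutive logits, and therefore consecutive values, differ by $o(1)$. ∎

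### A.2 Layer 1: the score level

**Lemma A.3 (The top score is near zero).** In the setting of Theorem 4.1, almost surely $\limsup_t|\max_aZ_t(s,a)|\le\ell$ for every $s$.

*Proof.* Fix $s$, omit it from the notation, and put $m_t=\max_aZ_t(a)$.

The conditional mean of $\sum_ag_k(a)$ is at least $-\epsilon\nu_k$. By Lemma A.1, the count-weighted mean of $Z_t$ is at least $-\epsilon-o(1)$. The same bound follows for $m_t$.

For the upper bound, fix $\bar\alpha>\lambda$ and a level $z\ge\epsilon$. Define

$$
\Psi_t=\tfrac12\sum_aN_t(a)\,(Z_t(a)-z)_+^2,\qquad
M_t=\max\{N_k(a):k\le t,\ a\in\mathcal A,\ Z_k(a)>z\},
$$

where an empty maximum is zero. Thus $M_t$ is the largest count that any action has had while its score was above $z$. Put $q_k=\nu_k\mathbf 1\{m_k>z\}$ and $U_t=\sum_{k<t}q_k$.

*Time spent above $z$.* Let $a_k$ be the first maximizer of $Z_k$. By the definition of $M_t$,

$$
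\sum_{k<t}\mathbf 1\{m_k>z\}\,n_k(a_k)\le|\mathcal A|(M_t+B).
$$

The $k$th summand has conditional mean at least $q_k/|\mathcal A|$. Lemma A.1 gives

$$
U_t\le2|\mathcal A|^2M_t+O(1). \tag{7}
$$

*Growth of the potential.* The function $\psi(x)=\frac12(x-z)_+^2$ has a 1-Lipschitz derivative and satisfies $\psi(x)-x\psi'(x)\le-z(x-z)_+$. Each update has the form $Z_{k+1}=Z_k+(g_k-n_kZ_k)/N_{k+1}$. Taylor's inequality therefore gives

$$
\Psi_{k+1}-\Psi_k\le X_k+2G^2\sum_{a:\,n_k(a)>0}\frac{n_k(a)^2}{N_{k+1}(a)}\mathbf 1\{\max(Z_k(a),Z_{k+1}(a))>z\},
$$

where $X_k=\sum_a(Z_k(a)-z)_+\,(g_k(a)-zn_k(a))$.

Each nonzero remainder with $k<t$ has $N_{k+1}(a)\le M_t+B$. Also $n_k^2/N_{k+1}\le(B+1)n_k/(1+N_{k+1})$. The remainders thus sum to $O(\ln(2+M_t))$.

The term $X_k$ vanishes unless $m_k>z$. Using $z\ge\epsilon$ and $\langle\pi_k,A_k\rangle=0$,

$$
\begin{aligned}
\mathbb E[X_k\mid\mathcal F_k]
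&\le q_k\sum_a\pi_k(a)\big[(Z_k(a)-z)_+-(m_k-z)_+\big]A_k(a)\\
&\le q_kG\,\big(m_k-\langle\pi_k,Z_k\rangle\big)
\le q_kG\alpha_k\ln|\mathcal A|.
\end{aligned}
$$

The last step holds because $\pi_k$ maximizes the expected score plus $\alpha_k$ times the entropy. Eventually $\alpha_k\le\bar\alpha$, so Lemma A.1 and (7) yield

$$
\Psi_t\le\tfrac14h^2M_t+O(1),\qquad h=|\mathcal A|\sqrt{12G\bar\alpha\ln|\mathcal A|}.
$$

*Descent through the levels.* If $Z_t(a)>z+h$, then $\Psi_t\ge\frac12h^2N_t(a)$. Hence $N_t(a)\le\frac12M_t+C_z$ for a finite random constant $C_z$. If also $N_t(a)>2C_z$, then $M_t>N_t(a)$. There are then a time $k\le t$ and an action $b$ with

$$
Z_k(b)>z,\qquad N_k(b)>N_t(a).
$$

Use this at the levels $z_j=\epsilon+jh$ for $0\le j<|\mathcal A|$. Suppose that $Z_t(a)>\epsilon+|\mathcal A|h$ and $N_t(a)>2\max_jC_{z_j}$. Descending through the levels produces $|\mathcal A|+1$ time-action pairs with nonincreasing times and strictly increasing counts. Counts never decrease in time, so these actions are all distinct, which is impossible.

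Every count diverges, so $\limsup_tm_t\le\epsilon+|\mathcal A|h$. Letting $\bar\alpha\downarrow\lambda$ along a sequence completes the proof. ∎

### A.3 Layer 2: local improvement

Fix $\delta>0$. Call a pair $(s,a)$ *active* on $[u,t]$ if $|A_k(s,a)|\le\delta$ for some $k\in[u,t]$. Call a policy sequence *$\delta$-regular* if the following hold for all sufficiently large $u$ and all $t\ge u$.

- **(R1)** $\|V_{t+1}-V_t\|\le\delta/2$.
- **(R2)** At every state with no active pair on $[u,t]$, we have $\langle\pi_t,A_u\rangle\ge-\delta$.

By (R1), advantages move by at most $\delta$ per round. Inactive pairs therefore keep their signs.

**Lemma A.4 (Regularity).** In the setting of Theorem 4.1, for each $\delta>8\ell$ the policies are almost surely $\delta$-regular.

*Proof.* Lemma A.2 gives (R1). Put $\delta_0=\delta/8>\ell\ge\epsilon$. By Lemmas A.2 and A.3, at each state the maxima of both $Z_k$ and $Y_k$ eventually lie in $[-\delta_0,\delta_0]$.

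Fix a state $s$ with no active pair on $[u,t]$. Below, $o(1)$ refers to $u\to\infty$, uniformly over such intervals. Let $\mathcal P$ be the set of actions with positive advantage. For $k\in[u,t]$,

$$
\sum_{a\in\mathcal P}\pi_k(a)A_k(a)=\tfrac12\langle\pi_k,|A_k|\rangle\ge\delta/2. \tag{8}
$$

*The temperature is nearly constant.* We claim that $\alpha_t/\alpha_u\to1$. This is immediate under (T1). Under (T2), put $S_k=\sum_{a\in\mathcal P}N_k(a)Z_k(a)$. Apply Lemma A.1 to the label sums over each of the finitely many subsets of actions. Together with (8), this gives

$$
S_t-S_u\ge3\delta_0\big(N_t(s)-N_u(s)\big)-o(N_t(s)).
$$

On the other hand, $S_t\le\delta_0N_t(s)$ and $S_u\ge-GN_u(s)$. Hence $N_t(s)=O(N_u(s))$, which proves the claim.

The derivative of $\operatorname{softmax}(x/\alpha)$ with respect to $\ln\alpha$ has $\ell_1$ norm at most $2\ln|\mathcal A|$, uniformly in $x$. By the claim and Lemma A.2, $\pi_u$ and $\pi_t$ are therefore within $o(1)$ of the respective normalizations of

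$$
x(a)=e^{Y_u(a)/\alpha_u},\qquad x'(a)=e^{Y_t(a)/\alpha_u}.
$$

*The weights follow the signs.* For $a\in\mathcal P$, every incoming mean label exceeds $7\delta_0$, while $Y_u(a)\le\delta_0$. Thus $x'(a)\ge x(a)$. For $a\notin\mathcal P$, we have $Y_t(a)\le\max\{Y_u(a),-7\delta_0\}$. Thus $x'(a)\le x(a)+e^{-7\delta_0/\alpha_u}$.

Since $\|x\|_1\ge e^{-\delta_0/\alpha_u}$ and $\langle\pi_u,A_u\rangle=0$,

$$
\langle x',A_u\rangle\ge-\|x\|_1\big(o(1)+G|\mathcal A|e^{-6\delta_0/\alpha_u}\big).
$$

By (8), $\pi_u(\mathcal P)\ge\delta/(2G)$. Hence $\|x'\|_1\ge\|x\|_1\,\delta/(3G)$ for large $u$, and

$$
\langle\pi_t,A_u\rangle\ge-o(1)-\frac{3G^2|\mathcal A|}{\delta}e^{-3\delta/(4\alpha_u)}.
$$

Under (T2) the last term vanishes. Under (T1), the inequality $e^{-y}\le2/y^2$ bounds its limiting size by $11G^2|\mathcal A|\lambda^2/\delta^3$. This is less than $\delta$, because $\delta^2>64\ell^2>4|\mathcal A|G\lambda$. Thus (R2) holds. ∎

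### A.4 Layer 3: global settling

Regularity says nothing about the direction in which the policy moves at states with an active pair. Such states could lose a little value many times over. The next lemma, which is deterministic, bounds the total effect.

**Lemma A.5 (Regular sequences settle).** For every $\delta$-regular sequence there is a time $u$ such that $\|V_t-V_u\|\le\Gamma\delta$ for all $t\ge u$.

*Proof.* We work at times where (R1) and (R2) hold. Put

$$
F(u,t)=\sum_s(V_t-V_u)(s),\qquad D(u,t)=\|V_t-V_u\|_1,\qquad H=\frac{4|\mathcal S|}{1-\gamma}.
$$

*An endpoint estimate.* Let $R\ge\delta$. Suppose that every pair active on $[u,t]$ has $|A_u|\le R$ and $|A_t|\le R$. We show that

$$
F(u,t)\ge D(u,t)-HR. \tag{9}
$$

Let $s$ minimize $V_t-V_u$. By (5), for every action $a$,

$$
A_u(s,a)-A_t(s,a)\le(1-\gamma)(V_t-V_u)(s).
$$

If $s$ has an active pair, the left side is at least $-2R$ for that pair. Otherwise its average under $\pi_t$ is at least $-\delta$, by (R2). In both cases $V_t-V_u\ge-2R/(1-\gamma)$ at all states, which gives (9).

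*Induction on the number of active pairs.* Put $\kappa_k=1-k/(2K)$ and $E_k=H(9HK)^k$. We claim that if at most $k\le K$ pairs are active on $[u,t]$, then

$$
F(u,t)\ge\kappa_kD(u,t)-E_k\delta. \tag{10}
$$

For $k=0$ this is (9) with $R=\delta$. Let $k\ge1$ and let $\mathcal E$ be the active set. By induction we may assume $|\mathcal E|=k$. Put $\rho=2KE_{k-1}\delta$ and $R=2\rho+2\delta$. Call a time $j$ *near* if $|A_j|\le R$ on all of $\mathcal E$.

First consider $[p,q]\subseteq[u,t]$ with no near time in $[p,q)$. Cut it into consecutive pieces. A piece starting at $j$ ends at the first $j'$ with $D(j,j')\ge\rho$, or at $q$ if that comes sooner.

Within a piece, values stay within $\rho+\delta/2$ of their initial values, so advantages stay within $2\rho+\delta$ of theirs. Some pair in $\mathcal E$ has $|A_j|>R$ at the start, and is therefore inactive on the piece. Thus (10) holds on the piece with $k-1$ in place of $k$.

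Every piece except possibly the last has $D\ge\rho$, that is, $E_{k-1}\delta\le D/(2K)$. These pieces satisfy $F\ge\kappa_kD$. Since $F$ is additive and $D$ is subadditive,

$$
F(p,q)\ge\kappa_kD(p,q)-E_{k-1}\delta. \tag{11}
$$

If $[u,t]$ has no near time, (11) proves (10). Otherwise, let $u'$ be the first near time. Let $t'$ be the smaller of $t$ and the successor of the last near time. Apply (11) to $[u,u']$ and $[t',t]$, and apply (9) with $R+\delta$ to $[u',t']$. The total additive loss is

$$
\big(2E_{k-1}+H(4KE_{k-1}+3)\big)\delta\le E_k\delta.
$$

This proves (10).

*Conclusion.* The sequence $\sum_sV_t(s)$ is bounded. Choosing a late time $u$ at which it is close to its limit superior gives $F(u,t)\le\delta$ for all $t\ge u$. Then (10) with $k=K$ gives $D(u,t)\le2(E_K+1)\delta\le\Gamma\delta$. ∎

### A.5 Final value bounds

*Proof of Theorem 4.1.* Fix $\delta>8\ell$. By Lemmas A.4 and A.5, almost surely there is a time $u$ with $\|A_t-A_u\|\le2\Gamma\delta$ for all $t\ge u$. Since all counts diverge, Lemma A.2 gives

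$$
\liminf_tZ_t(s,a)\ge A_u(s,a)-2\Gamma\delta-\epsilon.
$$

Lemma A.3 then implies $A_u\le\ell+\epsilon+2\Gamma\delta\le3\Gamma\delta$. Hence $A_t\le5\Gamma\delta$ for $t\ge u$. Applying (6) and letting $\delta\downarrow8\ell$ along a sequence proves the first bound.

Now suppose $\ell\le(1-\gamma)\Delta/(164\,\Gamma)$. Averaging once more,

$$
\limsup_t\|Z_t-A^\star\|\le\epsilon+\limsup_t\|V^\star-V_t\|\le\frac{41\,\Gamma\ell}{1-\gamma}\le\frac\Delta4. \tag{12}
$$

Each suboptimal action thus scores at least $\Delta/2-o(1)$ below an optimal action. Its probability tends to zero under (T2), and has limit superior at most $e^{-\Delta/(2\lambda)}$ under (T1). The second bound in (6) completes the proof. ∎

*Proof of Corollary 4.2.* Under (T2) we have $\ell=0$, so Theorem 4.1 and (12) give the claim.

Under (T1), consider the map $\Phi(Z)=A^{\operatorname{softmax}(Z/\lambda)}$ on the box $\|Z-A^\star\|\le\Delta/3$. Put $\omega=G|\mathcal A|e^{-\Delta/(3\lambda)}$. Every policy $\pi$ read from this box has $\langle\pi,|A^\star|\rangle\le\omega$. By (6),

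$$
\|A^\pi-A^\star\|\le\frac{\omega}{1-\gamma},\qquad
\langle\pi,|A^\pi|\rangle\le\frac{2\omega}{1-\gamma}.
$$

Differentiating (4) gives $dV=\lambda^{-1}(I-\gamma P_\pi)^{-1}\langle\pi,A^\pi\,dZ\rangle$. Thus $\Phi$ has Lipschitz constant at most $4\omega/(\lambda(1-\gamma)^2)$ on the box. For small $\lambda$ it maps the box into itself and contracts by a factor $1/2$. Let $Z^\lambda$ be its fixed point.

By (12), $Z_t$ eventually lies in the box. Also $A_t=\Phi(Z_t)+o(1)$. Averaging gives

$$
\limsup_t\|Z_t-Z^\lambda\|\le\limsup_t\|A_t-Z^\lambda\|\le\tfrac12\limsup_t\|Z_t-Z^\lambda\|.
$$

Hence $Z_t\to Z^\lambda$. ∎

### A.6 A cycle without the baseline

*Proof of Theorem 4.3.* Take a ring of states $1,\dots,40$ and an absorbing state with zero reward. At ring state $j$ there are two actions.

- Action $\mathsf a$ has reward $0$. It moves to $j+1$ with probability $2/3$ and is absorbed otherwise.
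- Action $\mathsf b$ has reward $-1$ and moves to $j+1$.

Then $V^\star=0$. Write $p_j=\pi(\mathsf b\mid j)$ and $C_j=-V^\pi(j)\in[0,10]$. We have

$$
C_j=p_j+(0.6+0.3p_j)C_{j+1},\qquad
Q^\pi(j,\mathsf a)=-0.6\,C_{j+1},\qquad
Q^\pi(j,\mathsf b)=-1-0.9\,C_{j+1}. \tag{13}
$$

Action $\mathsf b$ is worse under every policy. Its value rises faster when the next state improves, however. The construction uses this to let its score overtake the stale score of $\mathsf a$. Throughout, $\lambda$ is below a sufficiently small absolute constant.

**Removing the noise.** At each ring state define

$$
\bar N(a)=\sum_k\pi_k(a),\qquad \bar Z(a)=\frac{\sum_k\pi_k(a)Q^{\pi_k}(a)}{\bar N(a)},
$$

where the sums run over earlier visits to that state. All action probabilities are at least $p_{\min}=e^{-2G/\lambda}/2$.

Apply the Azuma–Hoeffding inequality along the visits to each state, and take a union bound. For large $n_0$, with probability at least $1-\eta$, all counts and label sums after $i\ge n_0$ visits are within $i^{2/3}$ of $\bar N$ and $\bar N\bar Z$. Since $\bar N\ge p_{\min}i$ and $\alpha_t\to\lambda$, we may enlarge $n_0$ so that, on this event, every ring state with at least $n_0$ visits always satisfies

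$$
\left|\ln\frac{\pi_t(\mathsf b)}{\pi_t(\mathsf a)}-\frac{\bar Z(\mathsf b)-\bar Z(\mathsf a)}{\lambda}\right|\le0.01. \tag{14}
$$

The choice of $n_0$ does not depend on the schedule. We also require $p_{\min}n_0\ge1000$. If (14) ever fails, we visit all states cyclically from then on. The rest of the argument is deterministic and assumes (14).

For a state with at least $n_0$ visits, put $R_{\mathsf a}=-\bar Z(\mathsf a)$ and $R_{\mathsf b}=-1.01-\bar Z(\mathsf b)$. Call the state *primed* if

$$
R_{\mathsf a}\ge1.1,\qquad R_{\mathsf b}\ge1.4R_{\mathsf a},\qquad
\frac{\bar N(\mathsf b)}{\bar N(\mathsf a)}\le1.05\,e^{(\bar Z(\mathsf b)-\bar Z(\mathsf a))/\lambda}. \tag{15}
$$

Call it *tripped* if $\bar Z(\mathsf b)-\bar Z(\mathsf a)\ge0.03$. Both properties persist while the state is not visited. By (14), primed states have $p_j\le10^{-4}$ and tripped states have $p_j\ge0.999$. States never visited have $p_j=1/2$.

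**Priming.** *Suppose the other states guarantee $C_{j+1}\ge1.85$ for every value of $p_j$. Then repeatedly visiting $j$ primes it in finite time.*

Suppose we visit $j$ forever. Let $w_t$ be the value of $C_{j+1}$ when $p_j$ is replaced by zero. The probabilities at the other states converge, so $w_t\to w\ge1.85$. Following (13) around the ring gives

$$
C_{j+1}-w_t=\kappa\big[p_j(1+0.3C_{j+1})+0.6(C_{j+1}-w_t)\big]
$$

for some $0\le\kappa\le0.9^{39}<0.02$. Therefore $0\le C_{j+1}-w_t\le p_j/10$.

Both counts diverge, so

$$
\limsup\big(\bar Z(\mathsf b)-\bar Z(\mathsf a)\big)\le-1-0.9w+0.6(w+0.1)<-1.4.
$$

Eventually $p_j\le e^{-1/\lambda}$. The two scores are then eventually within $e^{-1/\lambda}$ of $-0.6w$ and $-1-0.9w$. This gives the first two conditions in (15).

It also puts $(\bar Z(\mathsf b)-\bar Z(\mathsf a))/\lambda$ within $0.005$ of a constant $\theta$. By (14), the count ratio is eventually at most $e^{\theta+0.02}$. The third condition follows because $e^{0.025}<1.05$.

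**Tripping.** *Suppose $j$ is primed and the other states guarantee $C_{j+1}\le0.01$. Then repeatedly visiting $j$ trips it in finite time.*

Let $R_{\mathsf a}$, $R_{\mathsf b}$ and $\bar N_0$ denote values at the start of this phase. Note that $1.54\le R_{\mathsf b}\le9$. Let $x$ and $y$ be the subsequent increases of $\bar Z(\mathsf a)$ and $\bar Z(\mathsf b)$.

During the phase, $Q^\pi(j,\mathsf a)\in[-0.01,0]$ and $Q^\pi(j,\mathsf b)\in[-1.01,-1]$. In particular $x\ge0$. Stop when $\bar Z(\mathsf b)\ge-1.02$, which happens because $\bar N(\mathsf b)$ would otherwise diverge. Until then $R_{\mathsf b}-y>0.01$, and the one-step increments satisfy

$$
x^+-x\le\frac{\pi(\mathsf a)R_{\mathsf a}}{\bar N_0(\mathsf a)},\qquad
y^+-y\ge\frac{\pi(\mathsf b)(R_{\mathsf b}-y)}{1.01\,\bar N(\mathsf b)}>0.
$$

The quantity $\bar N(\mathsf b)(-1.01-\bar Z(\mathsf b))$ is nonincreasing, so $\bar N(\mathsf b)(R_{\mathsf b}-y)\le\bar N_0(\mathsf b)R_{\mathsf b}$. Combining these bounds with (14) and (15) gives

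$$
x^+-x\le0.77\,e^{(x-y)/\lambda}\,(1-y/R_{\mathsf b})^{-2}\,(y^+-y). \tag{16}
$$

While $x\le y\le0.04$, the coefficient of $y^+-y$ in (16) is below $0.9$. By induction, $x\le0.9y$ up to and including the first time that $y>0.04$. Steps in $y$ are at most $10/\bar N(\mathsf b)\le0.01$. At that time, therefore, $x\le0.045$ and $y-x\ge0.004$.

As long as $y-x\ge0.004$, the coefficient is at most $900^2e^{-0.004/\lambda}\le10^{-4}$. Hence $y-x$ keeps increasing. Since $y\le9$, the variable $x$ gains at most $0.001$ more. At the stopping time, $\bar Z(\mathsf a)\le-1.05$ and $\bar Z(\mathsf b)\ge-1.02$, so $j$ is tripped.

**The schedule.** Equation (13) gives three facts.

1. If $j+1,\dots,j+20$ have never been visited, then $C_{j+1}\ge2(1-0.75^{20})>1.85$.
2. If $j+1$ and $j+2$ are tripped, then $C_{j+1}\ge1.85$. This bound passes backward through unvisited states, since $0.5+0.75\cdot1.85>1.85$.
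3. If $j+1,\dots,j+18$ are primed, then $C_{j+1}\le10^{-4}/0.399+10\cdot0.601^{18}<0.01$.

Prime states $1,\dots,20$ in order, using fact 1. Trip states $1$ and $2$, using fact 3. Then prime states $21,\dots,40$ in order, using fact 2.

Now two adjacent states $j,j+1$ are tripped and all other ring states are primed. Trip $j+2$ using fact 3, prime $j$ using fact 2, and visit the absorbing state once. This restores the configuration, shifted by one place. Repeat forever.

Every state is visited infinitely often. After the initial phases, two adjacent states are tripped at all times, so fact 2 gives $\|V^\star-V_t\|\ge1.85$. ∎

The population recursion also satisfies (14), so the cycle is not caused by sampling noise.

### A.7 Arbitrary sampling

*Proof of Theorem 4.4.* Let $x_t(s,a)\in(0,1]$ be the unnormalized weight in (3). By Lemma A.2, replacing $Z_t$ by $Y_t$ changes this weight by a factor $1+o(1)$. Consecutive logits differ by $o(1)$, so (R1) holds for every $\delta>0$.

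For (R2), fix a state with no active pair on $[u,t]$. Let $\mathcal P$ be its set of actions with positive advantage. We claim that, uniformly as $u\to\infty$,

$$
x_t(a)\ge(1-o(1))\,x_u(a)\ \ \text{for }a\in\mathcal P,\qquad
x_t(a)\le(1+o(1))\,x_u(a)\ \ \text{for }a\notin\mathcal P. \tag{17}
$$

It suffices to check this with $Y$ in place of $Z$. There are two cases for each action.

- Suppose $N_t(a)\ge(2+2G/\delta)N_u(a)$. Then $Y_t(a)$ has the sign of the advantage and magnitude at least $\delta/2$. For large $u$ the clip saturates. The weight at time $t$ is $1$ if $a\in\mathcal P$, and is $e^{-L_t}\le e^{-L_u}$ otherwise. The weight at time $u$ lies in $[e^{-L_u},1]$, so (17) holds.
- Otherwise, $L_t-L_u$ and $L_t^2-L_u^2$ are $o(1)$, and we may use $L_u$ at both times. We have $Y_t(a)\ge\min\{Y_u(a),\delta\}$ on $\mathcal P$, and $Y_t(a)\le\max\{Y_u(a),-\delta\}$ off $\mathcal P$. The weight is nondecreasing in $Y$ and, for large $u$, is saturated at both $\pm\delta$. Again (17) holds.

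Since $\langle x_u,A_u\rangle=0$, (17) gives

$$
\sum_{a\notin\mathcal P}x_t(a)|A_u(a)|\le(1+o(1))\sum_{a\in\mathcal P}x_t(a)A_u(a).
$$

Thus $\langle\pi_t,A_u\rangle\ge-o(1)$, which proves (R2).

Lemma A.5 now applies for every $\delta>0$, so $V_t$ converges. Hence $A_t$ converges to some $A_\infty$, and by averaging so does $Z_t$. The weight $x_t$ tends to $1$ where $A_\infty>0$ and to $0$ where $A_\infty<0$. Passing to the limit in $\langle x_t,A_t\rangle=0$ gives $\sum_aA_\infty(s,a)_+=0$ at every state. By (6), $V_t\to V^\star$, and so $A_\infty=A^\star$. ∎

### A.8 Scope of the guarantee

The results concern tabular least squares without eviction. They do not cover neural fitting, finite windows, clipped regression or label standardization. The threshold on $\lambda$ and $\epsilon$ in Theorem 4.1 is exponentially small in $K$. Corollary 4.2(1) and Theorem 4.4 involve no threshold. The counterexample visits states in long blocks.

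The guarantees are asymptotic, and no convergence time polynomial in $1/\lambda$ is possible. To see this, let state 1 offer termination or a move to state 2, both with zero reward. Let state 2 terminate with reward $1$ or $-3$, depending on the action. Take $\gamma>0$, $\beta=0$, exact labels and $n_t=\pi_t$.

The first round gives the optimal move weight $1/2$ and label $-\gamma/2$. Its later labels are at most $\gamma$. Until it gains further weight $1/8$, its score is at most $-\gamma/5$, and by (2) the other score is nonnegative. Its probability therefore stays at most $e^{-\gamma/(5\lambda)}$ for at least $e^{\gamma/(5\lambda)}/8$ rounds.

## Appendix B: Related Work

### B.1 Monte Carlo control and asynchronous policy iteration

Sutton (1999) highlighted the convergence of Monte Carlo control as an open problem. Tsitsiklis (2002) proved convergence under uniform updates, and C. Wang et al. (2022) under a feed-forward condition on the MDP. Oliviers and Vinnicombe (2026a) need uniformity only among the actions at each state, which makes the mean dynamics improve monotonically. Chen (2026) exhibits a cycle under fixed nonuniform frequencies for a state-value recursion. In our setting, the effective step sizes at a single state can differ enormously, and Lemma A.5 takes the place of monotone improvement. The use of a pattern travelling around a ring goes back to the counterexamples of Williams and Baird (1993).

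### B.2 Softmax updates and advantages

Agarwal et al. (2021) use the zero sum of softmax gradient updates in their convergence proof, and (2) is the count-weighted counterpart. Laroche and Tachet des Combes (2021) extend policy-gradient convergence to general state weightings. The potential in Lemma A.3 adapts the squared positive part used for regret matching (Hart and Mas-Colell, 2000). Asadi and Littman (2017) show that Boltzmann SARSA can be unstable at a fixed temperature. Saha et al. (2026) prove almost-sure convergence of a different advantage-based algorithm through a contractive fixed-point map.

### B.3 Replay and regression

Lazic et al. (2021) use replay to fit an average of action-value functions, and Davey et al. (2025) analyze a finite stack of such functions. In both, the intended average weights all actions at a state alike, so a baseline would cancel. Capped exponential advantage weights appear in critic regularized regression (Z. Wang et al., 2020), where they weight an imitation loss. In (3), capped weights define the policy directly from the accumulated score.
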